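\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Lm}{L_{mask}}
\newcommand{\omp}{g_{\mathrm{OMP}}}
\newcommand{\zls}{z_{\mathrm{LS}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{One Coordinate Suffices:\\ A Short Proof of the Benefits of Masking for Sparse Coding}
\author{Claude}
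\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In masked sparse coding, a signal is decoded from some of its coordinates and the dictionary is scored on how well it predicts the others. Chidambaram, Wu, Cheng, and Ge showed that the ground-truth dictionary becomes optimal for this objective as the signal strength $\sigma_z$ grows. We give a short, self-contained proof of their theorem. It consists of a deterministic bound for orthogonal matching pursuit, obtained by looking at the worst coordinate of the error, and one covariance computation. The proof also shows that the optimality gap is $O(1/\sigma_z)$, which is sharp. We separately reprove their companion theorem that the unmasked objective overfits, with fewer assumptions and a smaller dictionary.
\end{abstract}

\section{Introduction}
Sparse coding explains each data point using a few columns of a learned matrix. In the usual model we observe $y = Az + \epsilon$, where $A \in \R^{d \times p}$ is an unknown dictionary, $z$ has $k$ non-zero entries, and $\epsilon$ is noise. Since $p$ is rarely known, one often learns an \textit{over-realized} dictionary $B$ with more columns than $A$.

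\citet{cwcg} showed that the extra columns can be used to fit the noise, so that the standard reconstruction loss prefers a wrong dictionary. Their remedy is \textit{masking}: run orthogonal matching pursuit (OMP) on a subset of the coordinates and measure the error on the rest. Their main theorem says that the advantage of any dictionary over $A$ on this loss vanishes as the signal grows.

Their proof bounds the loss below by the Bayes risk of an estimator that knows the support of $z$. It identifies that estimator with ridge regression, passes from ridge regression to least squares, and then passes from least squares to OMP. The last step takes most of the work, because the rare failures of OMP must be weighed against a signal whose size tends to infinity. It uses a probabilistic selection theorem of \citet{caiwang}, a confidence parameter tuned to the signal strength, a pseudoinverse expansion on incorrect supports, and a maximal inequality for chi-square variables. This suggests a question:

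\begin{quote}
\em
Can the benefit of masking be proved directly from the definition of OMP, without any tail estimates?
\end{quote}

\subsection{Main Contributions and Outline}
We show that it can. Section~\ref{prelim} gives the definitions, and Theorem~\ref{masking} in Section~\ref{main} states the masking theorem with a rate of convergence. Its proof rests on two observations.

First, the error of OMP does not grow with the signal, even when the selected support is wrong. Every coordinate of the error is at most a constant times the norm of the noise (Lemma~\ref{omplemma}). This one bound shows both that failures are rare and that they are cheap, so it replaces all four tools in the last step above.

Second, we do not need to compute the Bayes risk. Subtracting from the prediction target a term that has mean zero given the visible coordinates changes the loss of every dictionary by the same amount. We exhibit such a term for which the new loss of $A$ tends to zero. Since the new losses are non-negative, no dictionary can do noticeably better.

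So that both results of \citet{cwcg} are covered, Theorem~\ref{overfit} gives their overfitting theorem through an explicit dictionary. The two proofs are independent and appear in full in Appendix~\ref{fullproofs}. Section~\ref{example} shows that our rate is sharp and clarifies the sense in which $A$ minimizes the masked loss.

\subsection{Related Work}
\textbf{Compressed Sensing.} Comparing the correlations of correct and incorrect atoms at the first wrong step of OMP is a classical argument \citep{gms, tropp}. \citet{det} used this comparison to prove support recovery under bounded noise when all non-zero coefficients are large, with the same threshold that appears in Lemma~\ref{omplemma}. Versions for Gaussian noise were given by \citet{bee} and \citet{caiwang}. One case of our lemma is this comparison. The other is a diagonal dominance argument of the kind used for sup-norm bounds on the Lasso \citep{lounici}. We claim neither ingredient as new; the point is that together they bound the final error with no condition on the coefficients.

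\textbf{Sparse Coding.} \citet{sulam} analyzed over-realized dictionaries for noiseless data. The closest work to ours is \citet{cwcg}, which contains the only earlier proofs of the two theorems that we know of. From their masking proof we keep the comparison with least squares on the true support, and the observation that a Gaussian coefficient of large variance is rarely small. From their overfitting proof we keep the idea of packing several directions into one atom.

\textbf{Self-Supervised Learning.} That conditionally centered noise in a target only shifts the squared loss is the principle behind self-supervised denoising \citep{n2n, n2s}. The particular term we subtract comes from the score of the joint density of code and observation, which also underlies the van Trees inequality \citep{gilllevit}. More recently, \citet{mbz} proved an advantage of masked over unmasked reconstruction in a different model, with one latent direction and heterogeneous noise.

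\section{Preliminaries and Setup}\label{prelim}
\textbf{Notation.} We write $[n] = \{1, \dots, n\}$, and $e_j$ for the $j$-th standard basis vector. Norms without a subscript are Euclidean, and $\norm{x}_0$ counts non-zero entries. The restriction of $x$ to a set $S$ of coordinates is $[x]_S$. A matrix $A$ has columns $A_i$ and column submatrices $A_S$. For $M \subseteq [d]$, the matrix $P_M A$ consists of the rows of $A$ in $M$, and $M^c = [d] \setminus M$.

\subsection{Background on Sparse Coding}
Throughout, $y = Az + \epsilon$ with $A \in \R^{d \times p}$. The code $z$ is $k$-sparse with $1 \le k \le p$, and $\epsilon \sim \Gauss(0, \sigma^2 \Id_d)$ is independent of $z$, with $\sigma > 0$. The reconstruction loss and the recovery error of $B \in \R^{d \times q}$ are
\[
L(B, k) = \E \min_{\norm{x}_0 \le k} \norm{y - Bx}^2,
\qquad
d_R(A, B) = \frac{1}{p} \sum_{i = 1}^p \min_{j \in [q],\, c = \pm 1} \norm{A_i - cB_j}^2 .
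\]

\subsection{Sparse Coding via Orthogonal Matching Pursuit}
Given a vector $v$ and a matrix $D$, OMP starts from $x = 0$ and performs $k$ steps. Each step selects a new index $j$ maximizing $\abs{\ip{D_j}{v - Dx}}$, and then replaces $x$ by the least squares fit to $v$ supported on the indices selected so far. We break ties by a fixed rule and take the least squares solution of minimum norm. The output is $\omp(v, D, k)$. The residual $v - Dx$ is always orthogonal to the selected columns, so each new index maximizes the correlation over \textit{all} columns.

For a set $M \subset [d]$ of visible coordinates, the masked loss is
\[
\Lm(B, k, M) = \E \norm{[y]_{M^c} - f_B([y]_M)}^2,
\qquad
f_B(v) = P_{M^c} B \, \omp(v, P_M B, k).
\]

\subsection{Conditions on the Data-Generating Process}
\begin{definition}[Incoherence]
A matrix $D$ is $\mu$-incoherent if its columns are unit vectors and $\abs{\ip{D_i}{D_j}} \le \mu$ whenever $i \ne j$.
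\end{definition}

\begin{definition}[Restricted Isometry Property]
A matrix $A$ is $(s, \delta)$-RIP if $(1 - \delta)\norm{x}^2 \le \norm{Ax}^2 \le (1 + \delta)\norm{x}^2$ whenever $\norm{x}_0 \le s$.
\end{definition}

\section{Main Results}\label{main}
We begin with the masking theorem of \citet{cwcg}, under their hypotheses.

\begin{assumption}\label{asmask}
The matrix $P_M A$ is $\mu$-incoherent with $\mu < 1/(2k - 1)$. The support $S$ of $z$ has an arbitrary distribution on the $k$-element subsets of $[p]$. Given $S$, we have $[z]_S \sim \Gauss(0, \sigma_z^2 \Id_k)$.
\end{assumption}

\begin{theorem}[Benefits of Masking]\label{masking}
Under Assumption~\ref{asmask}, there is a constant $K$, depending only on $A$, $M$, $k$, and $\sigma$, such that for every $\sigma_z \ge 1$ and every dictionary $B$ of any size,
\begin{equation}\label{rate}
\Lm(A, k, M) - \Lm(B, k, M) \le K / \sigma_z .
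\end{equation}
In particular, since $B = A$ is allowed,
\begin{equation}\label{limit}
\lim_{\sigma_z \to \infty} \Big( \Lm(A, k, M) - \inf_B \Lm(B, k, M) \Big) = 0 .
\end{equation}
\end{theorem}

\textbf{Proof Sketch.} Consider the coordinate where OMP makes its largest error. If it was selected, orthogonality of the residual bounds the error by a multiple of the noise. If it was not, then OMP selected a wrong index instead, and the first such step gives the same kind of bound. Hence OMP agrees with least squares on the true support except with probability $O(1/\sigma_z)$, and it always stays within a multiple of the noise. After a conditionally centered shift, the prediction target is itself within $O(1/\sigma_z)$ of the least squares prediction in $L^2$.

\begin{remark}
Equation~\eqref{limit} is the conclusion proved by \citet{cwcg}. It also holds with the number of columns of $B$ fixed at any $p' \ge p$, since padding $A$ with zero columns does not change its predictions. It says that there are approximate minimizers, with vanishing excess loss, whose recovery error is zero. Section~\ref{example} shows that the word ``approximate'' is needed.
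\end{remark}

We next turn to the companion result for the unmasked loss. Here asymptotic notation refers to $d \to \infty$.

\begin{assumption}\label{asover}
The matrix $A$ has $p \ge 2$ unit columns and is $(2k, 1/2)$-RIP, with $k = o(d / \log p)$. The code $z$ has an arbitrary distribution on $k$-sparse vectors.
\end{assumption}

\begin{theorem}[Overfitting to Reconstruction Loss]\label{overfit}
Under Assumption~\ref{asover}, let
\[
\Lambda = \inf \{ t : \Prob(\norm{z} \ge t) \le 1/d \}, \qquad R = \sqrt{d} + \Lambda / \sigma .
\]
For large $d$ there is $q_0 = O(p^2 k \log R)$ such that, for every $q \ge q_0$, some $B \in \R^{d \times q}$ satisfies
\[
L(B, k) \le L(A, k) - k\sigma^2 / 2000
\qquad \text{and} \qquad
d_R(A, B) \ge \sigma^2 .
\]
If $k \ge 2$, the recovery error is also at least $1/64$ however the columns of $B$ are rescaled.
\end{theorem}

\textbf{Proof Sketch.} The best $k$-sparse fit by $A$ leaves most of the noise in the residual. So there are $k$ fixed coordinates on which the residual has average magnitude $\Omega(\sigma)$. We tilt each of the $k$ atoms in the fit toward one of these coordinates, and each tilt gains $\Omega(\sigma^2)$ on average. The size of a tilt only has to be right within a factor of two, so logarithmically many sizes suffice.

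\begin{remark}
The original theorem assumes in addition that the RIP constant is $o(1)$ and that $\sigma_{\min}^2(A) = \Omega(p/d)$. It takes $q = \Omega(p^2 \max(d, \Lambda^2/\sigma^2))$, which is the same as $q = \Omega(p^2 R^2)$. Theorem~\ref{overfit} implies it, because $k \log R \le k \log k + R \le k \log p + R = o(R^2)$.
\end{remark}

\begin{remark}
For $k = 1$, the lower bound on $d_R$ has to use the freedom to scale columns, which the original statement also allows. Indeed, let $z = t e_i$ with $i$ uniform, and let $B$ have unit columns. The triangle inequality in $L^2$ gives $\sqrt{L(B, 1)} \ge t \sqrt{d_R(A, B)/2} - \sigma \sqrt{d}$. Thus $L(B, 1) \le L(A, 1) \le d\sigma^2$ forces $d_R(A, B) \le 8 d \sigma^2 / t^2$, which vanishes as $t \to \infty$.
\end{remark}

\section{A Worked Example}\label{example}
A three-dimensional example marks the limits of Theorem~\ref{masking}. Take $k = \sigma = 1$, $M = \{1, 2\}$, $A_1 = (1, 0, 1)^T$, and $A_2 = (0, 1, 0)^T$, and let $S = \{1\}$ always. Then $P_M A = \Id_2$, so Assumption~\ref{asmask} holds. The best predictor of $y_3$ is
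\[
\E[y_3 \mid y_1, y_2] = \rho y_1, \qquad \rho = \sigma_z^2 / (\sigma_z^2 + 1).
\]
A dictionary whose columns all equal $(1, 0, \rho)^T$ makes exactly this prediction. The excess loss of any $B$ is therefore $\E (f_B(y_1, y_2) - \rho y_1)^2$.

\textbf{The rate is sharp.} The dictionary $A$ predicts $0$ when $\abs{y_1} < \abs{y_2}$. Its excess loss is thus at least $\rho^2 \, \Prob(1 \le \abs{y_1} \le 2 < \abs{y_2}) = \Omega(1/\sigma_z)$.

\textbf{Exact minimizers need not recover $A$.} \citet{cwcg} paraphrase Equation~\eqref{limit} as the existence of minimizers with $d_R(A, B) \to 0$, and their subsequent discussion takes these to be approximate minimizers. The statement for exact minimizers would be false. A selected column $(a, b, c)^T$ with $b \ne 0$ predicts $c(a y_1 + b y_2)/(a^2 + b^2)$, which equals $\rho y_1$ only on a line. If $B$ has any such columns, OMP selects one of them throughout a neighborhood of $(y_1, y_2) = (0, 1)$, so the excess loss is positive. Hence the second row of every exact minimizer is zero, and $d_R(A, B) \ge 1/2$ for every $\sigma_z$.

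\section{Conclusion}
The benefit of masking follows from two elementary facts. The error of OMP is bounded by the noise alone, and least squares on the true support leaves almost nothing that can be predicted from the visible coordinates. Neither fact depends much on Gaussian codes: Remark~\ref{nongauss} extends the limit to other smooth distributions, a direction raised by \citet{cwcg}. Our argument does not say which further conditions on the supports and masks force every near-minimizer to be close to $A$. Section~\ref{example} shows that some condition is necessary.

\appendix
\section{Full Proofs}\label{fullproofs}

\subsection{Proof of Theorem~\ref{masking}}
The following deterministic lemma is all that we need to know about OMP.

\begin{lemma}\label{omplemma}
Let $D$ be $\mu$-incoherent with $\gamma = 1 - (2k - 1)\mu > 0$. Let $v = Dz + w$, where $z$ is supported on a set $S$ of size $k$. Then $\hat{z} = \omp(v, D, k)$ satisfies $\norm{z - \hat{z}}_\infty \le 2\norm{w} / \gamma$.
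\end{lemma}

\begin{proof}
For any $x$, put $u = z - x$, so that $v - Dx = Du + w$. Incoherence gives, for every index $i$,
\begin{equation}\label{corr}
\big| \ip{D_i}{v - Dx} - u_i \big| \le \mu \sum_{l \ne i} \abs{u_l} + \norm{w} .
\end{equation}
We may assume $\hat{z} \ne z$. Fix an index $i$ at which $\abs{z_i - \hat{z}_i}$ is largest.

\textit{Suppose $i$ was selected.} Take $x = \hat{z}$. The inner product in \eqref{corr} vanishes, and $u$ has at most $2k - 1$ non-zero entries besides $u_i$. So $\abs{u_i} \le (2k - 1)\mu \abs{u_i} + \norm{w}$, that is, $\abs{z_i - \hat{z}_i} \le \norm{w} / \gamma$.

\textit{Suppose $i$ was not selected.} Then $\hat{z}_i = 0$ and $i \in S$, so one of the $k$ selected indices lies outside $S$. Let $j$ be the first of these, and let $x$ be the iterate just before $j$ was selected. Then $u$ is supported on $S$, and $u_i = z_i - \hat{z}_i$. Apply \eqref{corr} at the largest entry of $u$ and at $j$. Since $j$ maximizes the correlation,
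\[
\big(1 - (k - 1)\mu\big) \norm{u}_\infty - \norm{w}
\;\le\; \abs{\ip{D_j}{v - Dx}}
\;\le\; k\mu \norm{u}_\infty + \norm{w} .
\]
Hence $\abs{z_i - \hat{z}_i} \le \norm{u}_\infty \le 2\norm{w} / \gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{masking}]
Put $D = P_M A$, $H = P_{M^c} A$, and $w = [\epsilon]_M$. The visible data are $v = Dz + w$, and $f_A(v) = H\hat{z}$ with $\hat{z} = \omp(v, D, k)$. We identify vectors indexed by $S$ with vectors in $\R^p$ supported on $S$. The matrix $G = D_S^T D_S$ has unit diagonal and $(k - 1)\mu \le 1/2$, so $\norm{G^{-1}}_{op} \le 2$ by Gershgorin's theorem. Implied constants below depend only on $A$, $M$, $k$, and $\sigma$.

\textit{Step 1: OMP is close to least squares.} The least squares fit on $S$ is $\zls = z + G^{-1} D_S^T w$. By Lemma~\ref{omplemma}, we always have $\norm{\hat{z} - \zls} = O(\norm{w})$. If $\abs{z_i} > 2\norm{w}/\gamma$ for all $i \in S$, the lemma also shows that $\hat{z}_i \ne 0$ for all $i \in S$, so OMP selects $S$ and $\hat{z} = \zls$. Given $S$ and $w$, this condition fails with probability $O(\norm{w}/\sigma_z)$, because each of these $z_i$ has density at most $1/\sigma_z$. Therefore
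\begin{equation}\label{step1}
\E \norm{\hat{z} - \zls}^2 = O\big(\E \norm{w}^3 / \sigma_z\big) = O(1/\sigma_z).
\end{equation}

\textit{Step 2: Shifting the target.} Let $\lambda = \sigma^2 / \sigma_z^2$ and $\xi = G^{-1}(D_S^T w - \lambda z)$. Given $S$, the pair $(\xi, v)$ is a centered Gaussian vector with
\[
\E[\xi v^T \mid S] = G^{-1}\big(\sigma^2 D_S^T - \lambda \sigma_z^2 D_S^T\big) = 0,
\]
so $\E[\xi \mid v, S] = 0$. Write the target as
\[
[y]_{M^c} = H(z + \xi) + \zeta, \qquad \zeta = [\epsilon]_{M^c} - H\xi .
\]
Then $\E[\zeta \mid v] = 0$. If $B$ has finite loss, as $A$ does by the lemma, then $f_B(v)$ is square-integrable and hence orthogonal to $\zeta$. Expanding the square,
\[
\Lm(B, k, M) = \E \norm{H(z + \xi) - f_B(v)}^2 + 2\,\E \ip{H(z + \xi)}{\zeta} + \E \norm{\zeta}^2 .
\]
The first term is non-negative, and the other two do not depend on $B$. Since $z + \xi = \zls - \lambda G^{-1} z$, it follows that for every $B$,
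\begin{align*}
\Lm(A, k, M) - \Lm(B, k, M)
&\le \E \norm{H(\zls - \hat{z} - \lambda G^{-1} z)}^2 \\
&= O\big( \E \norm{\hat{z} - \zls}^2 + \lambda^2 \, \E \norm{z}^2 \big).
\end{align*}
This is $O(1/\sigma_z)$, by \eqref{step1} and $\lambda^2 \, \E \norm{z}^2 = k\sigma^4 / \sigma_z^2$.
\end{proof}

\begin{remark}[Other code distributions]\label{nongauss}
The limit \eqref{limit} still holds if, given $S$, we have $[z]_S = \sigma_z g$, where $g$ has a positive $C^1$ density $\pi_S$ with $\E \norm{g}^2 < \infty$ and $\E \norm{\nabla \log \pi_S(g)}^2 < \infty$. In Step 1, $\norm{\hat{z} - \zls}$ is $O(\norm{w})$ and is zero for large $\sigma_z$ for almost every $(S, g, w)$, so dominated convergence applies. In Step 2, replace $-\lambda z$ by $(\sigma^2/\sigma_z) \nabla \log \pi_S(g)$, whose second moment is again $O(\sigma_z^{-2})$. Then $\xi = \sigma^2 G^{-1} \nabla_z \log F(z, v)$, where $F$ is the joint density given $S$. Both $F$ and $\nabla_z F$ are integrable in $z$, so $\int \nabla_z F \, dz = 0$, which gives $\E[\xi \mid v, S] = 0$.

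In particular, the coordinates of $z$ may have unequal variances. After rescaling, this covers the convention in which incoherence and OMP refer to the normalized columns of $P_M A$.
\end{remark}

\subsection{Proof of Theorem~\ref{overfit}}
\begin{proof}
\textit{Step 1: The residual of $A$ is large.} Let $T$ be the first $k$-element set for which the span of $A_T$ is closest to $y$. Write $y = Ax + r$, with $x$ supported on $T$ and $r$ orthogonal to that span, so that $L(A, k) = \E \norm{r}^2$. The vector $u = x - z$ is $2k$-sparse, and optimality gives $\norm{\epsilon - Au} = \norm{r} \le \norm{\epsilon}$. Squaring, as in the basic inequality of sparse regression \citep[see, e.g.,][]{brt}, and using RIP, we get
\begin{equation}\label{basic}
\norm{Au}^2 \le 2 \ip{A^T \epsilon}{u} \le 2\sqrt{2k} \, \norm{A^T \epsilon}_\infty \norm{u} \le 4\sqrt{k} \, \norm{A^T \epsilon}_\infty \norm{Au} .
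\end{equation}
Let $\mathcal{E}$ be the event that
\[
\norm{z} \le \Lambda, \qquad \norm{\epsilon}_1 \ge \tfrac{3}{4} d\sigma, \qquad \norm{A^T \epsilon}_\infty \le \tfrac{1}{20} \sigma \sqrt{d/k} .
\]
The first condition fails with probability at most $1/d$. The second fails with probability $o(1)$ by the law of large numbers, as $\sqrt{2/\pi} > 3/4$. The third fails with probability at most $2p \, e^{-d/(800k)} = o(1)$ by a union bound.

On $\mathcal{E}$, Equation~\eqref{basic} gives $\norm{Au} \le \sigma\sqrt{d}/5$. Hence $\norm{x} \le \sigma R$ and $\norm{r}_1 \ge \norm{\epsilon}_1 - \sqrt{d} \, \norm{Au} \ge 0.55 \, d\sigma$. For large $d$ we thus have $\E[\mathbf{1}_{\mathcal{E}} \norm{r}_1] \ge d\sigma/2$. By averaging, some deterministic set $J = \{j_1, \dots, j_k\} \subseteq [d]$ satisfies
\begin{equation}\label{goodJ}
\E \big[ \mathbf{1}_{\mathcal{E}} \norm{[r]_J}_1 \big] \ge k\sigma/2 .
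\end{equation}

\textit{Step 2: Tilting the atoms.} Set $h = \sigma/1000$ and $N = \lfloor \log_2(1000R + 4) \rfloor$. Let the columns of $B$ be
\[
2A_i + A_{i'} + \theta e_j, \qquad i, i' \in [p], \quad j \in J, \quad \theta \in \{0, \pm 2^{-2}, \dots, \pm 2^{-N}\},
\]
where we require $i \ne i'$ if $k \ge 2$. There are at most $q_0 = 2p^2 kN$ of them, and we repeat columns to reach $q$.

Write $T = \{i_1, \dots, i_k\}$ and $i_{k+1} = i_1$, and let $W$ have columns $W_t = 2A_{i_t} + A_{i_{t+1}}$. Then $W = A_T(2\Id_k + Q)$ for a permutation matrix $Q$, and the singular values of $2\Id_k + Q$ lie in $[1, 3]$. So $\norm{W}_{op} \le 4$, and $Ax = Wc$ for some $c$ with $\norm{c} \le \norm{x}$. The $W_t$ are columns of $B$, so $B$ fits every $y$ at least as well as $A$ does.

On $\mathcal{E}$ we use the tilted columns. Move each $c_t$ away from zero by $4h$ to obtain $c'_t$, so that $4h \le \abs{c'_t} \le \sigma R + 4h$. By the choice of $N$, some allowed $\theta_t$ satisfies $h \le \abs{c'_t \theta_t} < 2h$ and $c'_t \theta_t r_{j_t} \ge 0$. Consider the following combination of $k$ columns of $B$:
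\[
\sum_{t = 1}^k c'_t (W_t + \theta_t e_{j_t}) = Ax + \Delta,
\qquad
\Delta = W(c' - c) + \sum_{t = 1}^k c'_t \theta_t e_{j_t} .
\]
Its residual is $r - \Delta$. We have $\norm{\Delta} \le 18h\sqrt{k}$, and $\ip{r}{\Delta} \ge h \norm{[r]_J}_1$ because $W^T r = 0$. By \eqref{goodJ},
\[
L(A, k) - L(B, k) \ge \E \big[ \mathbf{1}_{\mathcal{E}} \big( 2\ip{r}{\Delta} - \norm{\Delta}^2 \big) \big] \ge hk\sigma - 324 h^2 k \ge k\sigma^2 / 2000 .
\]

\textit{Step 3: The recovery error.} Each column $b$ listed above has norm between $3/4$ and $13/4$. Rescaling all of them to norm $1 + \sigma$ leaves $L(B, k)$ unchanged and gives $d_R(A, B) \ge \sigma^2$.

Finally, let $k \ge 2$. For any $l \in [p]$ and $\alpha \in \R$, the vector $2A_i + A_{i'} - \alpha A_l$ is the image under $A$ of a $3$-sparse vector of norm at least $1$. By RIP, $\norm{b - \alpha A_l} \ge 1/\sqrt{2} - 1/4 > \norm{b}/8$. The sine of the angle between $b$ and $A_l$ therefore exceeds $1/8$, so every multiple of $b$ is at distance at least $1/8$ from $A_l$.
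\end{proof}

\end{document}
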